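# Are Two Rounds of Rejection Sampling Enough?

Claude

*Autonomous unpublished manuscript*

### An inverse-Ackermann threshold for the exact comparison of expected sampling times

**Abstract.** Rejection sampling runs a Bayesian network repeatedly until all observations hold. We study the problem of deciding exactly whether the expected number of rounds is at most a budget $T$. The *width* of a network is the largest number of random nodes on which a single observation depends. For networks built from fair coins, a theorem of Akmal and Williams solves the problem in linear time when width and budget are fixed.

We determine where this tractability ends. Let $\alpha$ be the inverse Ackermann function. For $T=2$ and networks with $n$ nodes and table entries in $\{0,\frac12,1\}$, the problem is in P for width at most $\alpha(n)-2$ and is PP-complete for width at most $\alpha(n)$. In particular, unless $\mathsf P=\mathsf{PP}$, Majority-$k$SAT cannot be solved in time $f(k)$ times a polynomial for any primitive recursive $f$. For every fixed width $k\ge3$, we show that a dependence on $\log T$ at level $k$ of the Ackermann hierarchy suffices and, unless $\mathsf P=\mathsf{PP}$, is necessary.

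## 1 Introduction

*Bayesian networks* (BNs) specify a joint distribution by a directed acyclic graph with one conditional probability table per node. Computing the probability of observed evidence is #P-hard [14], and comparing it with a threshold is PP-complete [11]. The classical tractable cases are polytrees and, more generally, networks of bounded treewidth [10,12].

*Expected sampling times.* Rejection sampling draws all nodes and starts a new round whenever an observation fails. Batz, Kaminski, Katoen and Matheja [2] express this sampler as a probabilistic program and compute its exact expected runtime, so that a user can tell in advance whether sampling is affordable. Their analysis takes exponential time in the worst case, and they raise the question of tractable subclasses.

*Sampling budgets.* To make that decision, one needs only a comparison:

> Given a network with evidence and a budget $T$, does rejection sampling take at most $T$ rounds in expectation?

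The comparison can be much easier than the computation. Suppose that the roots of the network are fair coins and that each observation says that a disjunction of $k$ coins is true. Computing the expected number of rounds is #P-hard already for $k=2$ [17]. Yet Akmal and Williams [1] proved that it can be compared with a fixed rational budget in linear time, for every fixed $k$ and regardless of treewidth. For $T=2$ and arbitrary clauses, this problem is called Majority-$k$SAT.

The constants in their algorithm grow extremely fast. If they could be reduced to, say, a double exponential in $k$, then tractability would extend to $k$ of order $\log\log n$. We show that it ends at $k=\alpha(n)$.

As an example, take five coins and observe $s\vee y_1$, $\;s\vee y_2$ and $t_1\vee t_2$. The evidence holds for 15 of the 32 outcomes. This is one outcome short of half, so the budget $T=2$ is just exceeded. With $k=3$, there is a network on 28 coins that is one outcome short of half. With $k=4$, there is one on more than
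$$2^{2^{2^{74}}}$$
coins. In each of these networks, dropping any single observation brings the sampler within budget.

*Our approach.* The semantics of a rejection loop is the limit of the partial sums of a geometric series [2, Lemma 2]. We construct networks whose probability of evidence is half of such a partial sum. Placing these networks side by side makes their probabilities telescope. One additional coin then turns the whole product into a single, much longer partial sum. Each unit of width therefore iterates the previous construction, which produces Ackermannian growth. The tiny remaining deficit is compared with the number of solutions of a hard counting problem.

For the upper bounds, we split the evidence into pieces until either a lower or an upper estimate settles the comparison. The length of this process obeys the same recursion.

*Contributions.* Let $A_2(x)=2^x$, let $A_3$ be the tower function, and let $A_k$ be level $k$ of the Ackermann hierarchy. In the following summary, all table entries lie in $\{0,\frac12,1\}$.

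- For $T=2$, the budget problem is in P for width at most $\alpha(n)-2$ and PP-complete for width at most $\alpha(n)$. For any other fixed rational $T>2$, the same holds with $\alpha(n)-3$ in place of $\alpha(n)-2$.
- Unless $\mathsf P=\mathsf{PP}$, no fixed-parameter algorithm for Majority-$k$SAT has a primitive recursive dependence on $k$. This holds even for monotone formulas.
- For fixed width $k\ge3$ and integer budgets $T\ge2$, the problem is solvable in time $A_k(O(\log T))$ times the input length. Unless $\mathsf P=\mathsf{PP}$, the argument $O(\log T)$ cannot be improved to $o(\log T)$, even at the price of a polynomial in the input length.
- Unconditionally, the least amount by which the satisfaction probability of a $k$-CNF can fall short of $\frac12$ is $2^{-A_{k-1}(\Theta(k))}$.

Our general algorithm also covers tables whose entries are multiples of $1/q$, for any fixed $q$. All results concern *exact* comparison. If a constant relative margin around $T$ is tolerated, then $O(T)$ trial rounds answer the question with bounded error probability.

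*Outline.* Section 2 reviews related work, and Section 3 fixes the definitions. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 combines them, and Section 7 concludes. Two proofs are deferred to the appendix.

## 2 Related Work

*Expected runtimes and exact inference.* Batz et al. [2] derive the formula for expected sampling times from which we start. Under the exponential time hypothesis, bounded treewidth is essentially necessary for efficient inference with unrestricted tables [9]. Peterseim and Lopuhaä-Zwakenberg [13] give fixed-parameter algorithms for inference in discrete probabilistic programs. The networks considered here may have arbitrary treewidth. Their tractability relies on the bounded precision of both the tables and the budget.

*Threshold problems for $k$-CNF formulas.* The closest earlier work is that of Akmal and Williams [1] and of Tantau [15]. Besides their linear-time algorithm, Akmal and Williams show that a single clause of unbounded width restores PP-hardness. Our reduction follows their idea of playing a tiny deficit against a tiny surplus. The new ingredient is that clauses of width $\alpha(n)$ suffice to produce the deficit.

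Tantau proves that the satisfaction probabilities of $k$-CNFs are well-ordered by $>$. Hence there is a *spectral gap* below every threshold, and he derives kernels whose size depends on this gap. The value $15/32$ from our first example appears in his discussion of 2-CNFs. To our knowledge, the growth rate of the inverse gaps has not been determined before, and no non-elementary lower bound on the parameter dependence was known.

Our algorithm is a variant of the sunflower arguments in [1,15]. Its basic step, finding either many disjoint constraints or a small hitting set, is also used by Trevisan [16]. Linear time for fixed parameters is thus due to [1], up to a routine extension from coins to $q$-sided dice. What we add on this side is an analysis that matches the lower bounds.

*Fast-growing bounds.* Frick and Grohe [6] show that, unless $\mathsf P=\mathsf{NP}$, fixed-parameter model checking of monadic second-order logic on words needs a non-elementary dependence on the formula. That dependence is still primitive recursive. The fusible numbers [4] are another well-ordered set of rationals with extremely small gaps. Our termination bound follows the usual analysis of controlled descending sequences, see e.g. [5].

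## 3 Bayesian Networks and Sampling Budgets

### 3.1 The Budget Problem

A *network* $\mathcal B$ is a BN with finite value sets and explicitly listed rational tables, together with an observed value for some of its nodes. We write $n$ for its number of nodes, $L\ge n$ for the length of the input, and $p(\mathcal B)$ for the probability that all observations hold. Running times refer to a random access machine. Hardness refers to polynomial-time many-one reductions, and logarithms are binary.

The rejection sampler for $\mathcal B$ is the program $\mathtt{repeat}\ \{\mathit{Seq}\}\ \mathtt{until}\ (\psi)$, where $\mathit{Seq}$ draws the nodes in topological order and $\psi$ is the conjunction of the observations. By [2, Section 5], its expected runtime is
$$\frac{1+\mathsf{ert}[\![\mathit{Seq}]\!](0)}{p(\mathcal B)} .$$
The numerator is the expected cost of one round, and $1/p(\mathcal B)$ is the expected number of rounds.

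**Definition 1 (Budget Problem).** Given a network $\mathcal B$ and a rational $T>1$, the *budget problem* asks whether $p(\mathcal B)\ge 1/T$.

**Definition 2 (Width, Precision and Gap).** A node is *random* if its table has an entry other than $0$ and $1$. The *width* of $\mathcal B$ is the maximum, over all observed nodes $v$, of the number of random nodes among $v$ and its ancestors. The network has *precision* $q$ if all table entries are multiples of $1/q$. The *gap* is
$$\mathrm{gap}_{k,q}(T)=\inf\Big\{\tfrac1T-p(\mathcal B)\ \Big|\ \mathcal B \text{ has width}\le k,\ \text{precision } q,\text{ and } p(\mathcal B)<\tfrac1T\Big\}.$$

### 3.2 Formulas as Networks

A $k$-CNF is a conjunction of clauses with at most $k$ literals each. It is *monotone* if no literal is negated. We write $\Pr(\varphi)$ for the probability that a uniform assignment satisfies $\varphi$.

Every $k$-CNF $\varphi$ yields a network $\mathcal B$ of width at most $k$ and precision $2$ with $p(\mathcal B)=\Pr(\varphi)$. Each variable becomes a fair coin, and each clause becomes a deterministic node that is observed to be true. We call the networks of monotone formulas *OR networks*.

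We use two operations on formulas. If $\varphi$ and $\varphi'$ have disjoint variables and $s$ is a fresh variable, then
$$\Pr(\varphi\wedge\varphi')=\Pr(\varphi)\Pr(\varphi'),\qquad \Pr(s\vee\varphi)=\frac{1+\Pr(\varphi)}2. \tag{1}$$
Here $s\vee\varphi$ is the CNF obtained by adding $s$ to every clause of $\varphi$.

### 3.3 The Ackermann Hierarchy

Let $f^{(r)}$ denote the $r$-fold iterate of $f$. We define
$$A_1(x)=2x,\qquad A_{j+1}(x)=A_j^{(x)}(1),\qquad \alpha(n)=\min\{k\ge1\mid A_k(3)\ge n\}.$$
For $x\ge1$, the value $A_j(x)$ exceeds $x$, is increasing in $x$, and is nondecreasing in $j$. The definition gives $A_j(2)=4$ and
$$A_j^{(r)}\big(A_{j+1}(y)\big)=A_{j+1}(y+r). \tag{2}$$
Hence, for $k\ge2$,
$$A_{k+1}(3)=A_k(4)=A_{k-1}\big(A_k(3)\big). \tag{3}$$
It is classical that $k\mapsto A_k(3)$ eventually exceeds every primitive recursive function. Its first values are $6$, $8$, $16$, $65536$, and a tower of $65536$ twos.

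## 4 Networks That Barely Exceed Their Budget

### 4.1 Telescoping Geometric Series

All our lower bounds come from the following construction. The parameter $N$ is a cutoff that keeps its size polynomial.

**Lemma 1 (Ladders).** *Given positive integers $k,a,m,N$, one can construct, in time polynomial in $k+a+m+N$, an integer $b\ge a$ and a monotone $k$-CNF $\Lambda=\Lambda(k,a,m,N)$ with the following properties.*

1. $\displaystyle \Pr(\Lambda)=2^{-m}\cdot\frac{1-2^{-b}}{1-2^{-a}}$.
2. *Exactly $m+b-a$ variables occur in $\Lambda$. No clause is empty, and no clause contains another.*
3. $b\le\max\{a,kN\}$.
4. *If $k\ge2$, then $b\ge\min\{N,A_{k-1}^{(m)}(a)\}$.*

*Proof.* We use induction on $k$. For each $k$, we first treat $m=1$ and then arbitrary $m$.

*The case $m=1$.* If $k=1$ or $a\ge N$, let $\Lambda$ be a single unit clause and let $b=a$. All four properties hold.

Otherwise, let $\Lambda'=\Lambda(k-1,a,a,N)$, with associated integer $b'$. For a fresh variable $s$, put
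$$\Lambda=s\vee\Lambda',\qquad b=a+b'.$$
By (1) and the induction hypothesis,
$$\Pr(\Lambda)=\frac12\left(1+2^{-a}\,\frac{1-2^{-b'}}{1-2^{-a}}\right)=\frac12\cdot\frac{1-2^{-a-b'}}{1-2^{-a}},$$
which is Property 1. The formula $\Lambda'$ has $b'$ variables, so $\Lambda$ has $1+b-a$. Adding $s$ to all clauses creates no containment. This gives Property 2. Since $a<N$, we have $b\le N+(k-1)N$, which is Property 3.

For Property 4, if $k=2$ then $b\ge2a=A_1(a)$. If $k\ge3$, then
$$b\ge b'\ge\min\{N,A_{k-2}^{(a)}(a)\}\ge\min\{N,A_{k-2}^{(a)}(1)\}=\min\{N,A_{k-1}(a)\}.$$

*Arbitrary $m$.* Put $a_0=a$. For $i=1,\dots,m$, construct $\Lambda_i=\Lambda(k,a_{i-1},1,N)$ on fresh variables, and let $a_i$ be its associated integer. Put $\Lambda=\Lambda_1\wedge\dots\wedge\Lambda_m$ and $b=a_m$. Then
$$\Pr(\Lambda)=\prod_{i=1}^m\frac12\cdot\frac{1-2^{-a_i}}{1-2^{-a_{i-1}}}=2^{-m}\cdot\frac{1-2^{-b}}{1-2^{-a}} .$$
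The number of variables is $\sum_i(1+a_i-a_{i-1})=m+b-a$, and clauses of different $\Lambda_i$ are disjoint. Induction on $i$ gives $a_i\le\max\{a,kN\}$. For $k\ge2$ it also gives $a_i\ge\min\{N,A_{k-1}^{(i)}(a)\}$, because $A_{k-1}$ is increasing and $A_{k-1}(N)\ge N$.

Each call with $m=1$ creates exactly one variable and at most one clause. By Properties 2 and 3, the construction thus takes polynomial time. ∎

*Example 1.* For large $N$, the formula $\Lambda(3,3,1,N)$ is
$$s\vee\Big(\big(s_1\vee Y_3\big)\wedge\big(s_2\vee Y_6\big)\wedge\big(s_3\vee Y_{12}\big)\Big),$$
where $Y_r$ is a conjunction of $r$ fresh variables. With $z=2^{-3}$, its probability is
$$\tfrac12\big(1+z(1+z)(1+z^2)(1+z^4)\big)=\tfrac12\,(1+z+\dots+z^8).$$
One further clause on three fresh variables multiplies this by $1-z$. The result is $\frac12-2^{-28}$, on 28 variables.

In general, $\Lambda(3,a,1,N)$ has $b=a(1+2^a)$ for large $N$. The formula $\Lambda(4,4,1,N)$ applies this map four times, starting from $4\mapsto68\mapsto68(1+2^{68})$. This yields the third example of the introduction. △

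**Theorem 1 (Small Gaps).** *Let $k\ge2$.*

1. *There is a monotone $k$-CNF on $v>A_{k-1}(k)$ variables with exactly $2^{v-1}-1$ satisfying assignments. Deleting any one clause raises its probability to at least $\frac12$. In particular, $\mathrm{gap}_{k,2}(2)<2^{-A_{k-1}(k)}$.*
2. *For every $m\ge1$, we have $\mathrm{gap}_{k,2}(2^m)<2^{-A_k(m)}$.*

*Proof.* For 1, take $\Lambda(k,k,1,N)$ with $N=A_{k-1}(k)$, so that $b\ge N$. Conjoin one clause on $k$ fresh variables. The result has $v=b+1$ variables and probability $\frac12(1-2^{-b})$, hence $2^{b}-1$ satisfying assignments. Now delete a clause, and set exactly its variables to false. Since no other clause is contained in the deleted one, this is a new satisfying assignment.

For 2, take $\Lambda(k,1,m,N)$ with $N=A_k(m)=A_{k-1}^{(m)}(1)$, and conjoin a fresh unit clause. The probability is $2^{-m}(1-2^{-b})$ with $b\ge N$. ∎

### 4.2 From Small Gaps to Hardness

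A ladder supplies a factor $1-2^{-b}$. We now supply a second factor $1+\rho\,2^{-b}$, where $\rho$ encodes a hard problem.

**Lemma 2.** *Fix a language $\mathcal L\in\mathsf{PP}$ and an integer $d\ge1$. From a word $w$, one can compute in polynomial time a monotone 2-CNF $\varphi$ and integers $e$ and $h\ge1$ of polynomial magnitude such that $\rho=2^e\Pr(\varphi)/d$ satisfies*
$$w\in\mathcal L\ \Rightarrow\ \rho\ge1+2^{-h},\qquad\quad w\notin\mathcal L\ \Rightarrow\ \rho\le1 .$$

*Proof.* By a standard reduction to counting independent sets, see Appendix A.1. ∎

**Theorem 2 (Hardness).** *The budget problem is PP-complete on each of the following classes of instances.*

1. *For any fixed rational $T\ge2$: OR networks of width at most $\alpha(n)$.*
2. *For any fixed $k\ge3$: OR networks of width at most $k$, with a budget $T=2^m$ such that $A_k(m-1)<n$.*

*Proof.* Membership holds because the problem compares a #P function with a given number. For hardness, fix $\mathcal L\in\mathsf{PP}$ and an input $w$.

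*The common part.* Let $g\ge1$ be a constant, to be chosen below, and apply Lemma 2 with $d=2^g-1$. Let $b\ge\max\{e,h+1\}$. Conjoin $b-e$ fresh unit clauses to $\varphi$. The resulting formula $\varphi'$ has probability $d\rho2^{-b}$. The monotone $(g+2)$-CNF $\Phi_b=t_1\vee\dots\vee t_g\vee\varphi'$ then satisfies
$$\Pr(\Phi_b)=1-2^{-g}+2^{-g}d\rho2^{-b}=(1-2^{-g})(1+\rho2^{-b}). \tag{4}$$
Moreover,
$$(1-2^{-b})(1+\rho2^{-b})\ge1\iff\rho\ge1+\frac1{2^b-1}\iff w\in\mathcal L, \tag{5}$$
where the last step uses $2^b-1\ge2^h$. It remains to build a network whose probability is $1/T$ times the product on the left of (5).

*Part 1.* We first find constants $g\ge1$ and $a\ge4$ and a dyadic rational $\delta\in(0,1]$ with
$$\frac1T=\delta\cdot\frac{1-2^{-g}}{2\,(1-2^{-a})}. \tag{6}$$
For $T=2$, take $g=a=4$ and $\delta=1$. For $T=D/u>2$ with integers $D,u$, choose $g$ with $1-2^{-g}\ge2/T$. Then choose $a\ge4$ such that the odd part of $D(2^g-1)$ divides $2^a-1$. The number $\delta$ determined by (6) is dyadic and at most $1$.

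Every dyadic number in $(0,1]$ arises from $1$ by finitely many applications of $y\mapsto y/2$ and $y\mapsto(1+y)/2$. By (1), some fixed monotone CNF $\Delta$ therefore has probability $\delta$.

Let $N_0$ be a constant such that $\alpha(N_0)$ is at least $g+2$ and at least the length of every clause of $\Delta$. Put $N=\max\{e,h+1,N_0\}$ and $k=\alpha(N)$, and construct $\Lambda=\Lambda(k,a,1,N)$. By (3),
$$A_{k-1}(a)\ge A_{k-1}(4)=A_k(3)\ge N.$$
Lemma 1 thus gives $N\le b\le\max\{a,kN\}$. On disjoint variables, (4) and (6) yield
$$\Pr(\Delta\wedge\Lambda\wedge\Phi_b)=\frac1T\,(1-2^{-b})(1+\rho2^{-b}).$$
By (5), the OR network of this formula is within budget if and only if $w\in\mathcal L$. We add $N$ unused coins, so that $n\ge N$. The width is then at most $\alpha(N)\le\alpha(n)$. Each table has at most $2^{\alpha(N)}$ rows, so the reduction takes polynomial time.

*Part 2.* Take $g=1$ and $N=\max\{e,h+1\}$. Let $m$ be least with $A_k(m)\ge N$, and construct $\Lambda=\Lambda(k,1,m,N)$. Then $N\le b\le kN$ and
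$$\Pr(\Lambda\wedge\Phi_b)=2^{-m}(1-2^{-b})(1+\rho2^{-b}).$$
Since $\Phi_b$ is a 3-CNF, the width is at most $k$. After adding $N$ unused coins, we have $A_k(m-1)<N\le n$. The claim follows from (5). ∎

*Remark 1.* In Part 1, the ladder could be replaced by one observed root that takes its observed value with probability $\Pr(\Lambda)$. Without a bound on the precision, the problem is therefore PP-hard at constant width. △

## 5 An Algorithm for Networks of Bounded Width

Throughout this section, $\mathcal B$ has width at most $k\ge3$ and precision $q\ge2$. The budget is $T=D/u>1$ with positive integers $D,u$. We put
$$\beta=\lceil\log D\rceil,\qquad c=(k+1)^2q^{k+2}.$$

### 5.1 From Networks to Forbidden Patterns

Give each random node an independent uniform *seed* in $\{1,\dots,q\}$. Since all entries are multiples of $1/q$, each row of its table can be realized as a function of this seed. An observed node, and each of its ancestors, then becomes a function of at most $k$ seeds. These functions can be tabulated in topological order in time $c^{O(1)}L$.

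A *pattern* is an assignment to at most $k$ seeds. A full assignment *avoids* a family $\mathcal F$ of patterns if it extends none of them. We write $P(\mathcal F)$ for the probability of this event. Listing the violating assignments of each observation gives a family $\mathcal F$ of at most $q^kn$ patterns with $P(\mathcal F)=p(\mathcal B)$. We assume that $\mathcal F$ is nonempty, since otherwise the answer is yes.

**Definition 3 (Items).** An *item* is a pair $(C,\mathcal G)$ of a pattern $C$, called its *core*, and a nonempty family $\mathcal G$ of patterns on seeds outside $C$. Its *level* is $k-|C|$. A list of items *represents* $\mathcal F$ if
$$\mathcal F=\{C\cup G\mid (C,\mathcal G)\text{ is in the list and }G\in\mathcal G\}.$$

**Lemma 3 (Estimates from Cores).** *Let a list of items represent $\mathcal F$, and let $\mathcal C$ be its family of cores. Then*
$$P(\mathcal C)\ \le\ P(\mathcal F)\ \le\ P(\mathcal C)+\sum_{(C,\mathcal G)}P(\mathcal G).$$
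*The upper bound remains true if $\mathcal C$ and the sum are restricted to any sublist.*

*Proof.* Every pattern of $\mathcal F$ contains a core, which gives the lower bound. If an assignment avoids $\mathcal F$ and extends the core of an item $(C,\mathcal G)$, then it avoids $\mathcal G$. A union bound gives the upper bound. ∎

To examine an item $(C,\mathcal G)$, we greedily select patterns of $\mathcal G$ on pairwise disjoint sets of seeds. The item is *$s$-light* if $\mathcal G$ contains the empty pattern or if at least $s$ patterns are selected. In that case, independence gives
$$P(\mathcal G)\le(1-q^{-k})^s\le\exp(-s/q^k). \tag{7}$$
Items of level $0$ are always $s$-light.

If the item is not $s$-light, the selected patterns use a set $W$ of fewer than $ks$ seeds, and every $G\in\mathcal G$ assigns a seed of $W$. We can then *split* the item. For each $G$, we move its assignment to one such seed into the core, and we group the patterns by their new cores. This replaces the item by at most $qks$ items of the next lower level. The list still represents $\mathcal F$.

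### 5.2 The Decision Procedure

The procedure maintains a list of items and a counter $x$. It starts with the single item $(\emptyset,\mathcal F)$ and $x=c+\beta$, and repeats three steps.

1. Compute $P(\mathcal C)$ by enumerating the values of the seeds that occur in cores. If $P(\mathcal C)\ge1/T$, answer *yes*.
2. Put $s=(k+2)q^{k+1}x$. If all items are $s$-light, answer *no*.
3. Split one item that is not $s$-light, and replace $x$ by $cx$.

The list never has more than $x$ items, because $x+qks\le cx$. The next two lemmas use only this invariant and $x\ge c+\beta$. They therefore also apply when the procedure starts from any other list and counter with these properties.

**Lemma 4 (Soundness).** *If the procedure answers yes, then $P(\mathcal F)\ge1/T$. If it answers no with counter $x$, then $P(\mathcal F)\le1/T-2^{-x^2}$.*

*Proof.* The first claim follows from Lemma 3. For the second, the cores involve at most $kx$ seeds, so $P(\mathcal C)$ is a multiple of $q^{-kx}$. Since $P(\mathcal C)<u/D$ and $D\le q^x$, we obtain
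$$P(\mathcal C)\le 1/T-q^{-(k+1)x}.$$
By (7), every item has $P(\mathcal G)\le\exp(-(k+2)qx)\le q^{-(k+2)x}$. There are at most $x\le q^x/2$ items. Lemma 3 now gives $P(\mathcal F)\le1/T-\frac12q^{-(k+1)x}$. Finally, $\frac12q^{-(k+1)x}\ge2^{-x^2}$ because $x\ge c$. ∎

The *level of a split* is the level of the item that is split.

**Lemma 5 (Growth of the Counter).** *Let $j\ge2$. Consider consecutive splits of level at most $j$, starting with counter $x$ and at most $m$ items of level $j$. Throughout these splits, the counter is at most*
$$A_j^{(3m+2)}(x).$$
*In particular, it is at most $A_{j+1}(4x+2)$.*

*Proof.* The second bound follows from the first. Indeed, we may take $m=x$, and then $x\le A_{j+1}(x)$ and (2) apply.

We prove the first bound by induction on $j$, together with the following statement for $j\ge1$:

$(\ast_j)$ Consecutive splits of level at most $j$ raise a counter $x$ to at most $A_{j+1}^{(2)}(x)$.

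Splits of level at most $j$ create no items of level $j$. For $j=1$, there are thus at most $x$ splits. The counter stays at most $c^xx\le x^{x+1}\le2^{2^x}$, which is $(\ast_1)$.

Let $j\ge2$, and assume $(\ast_{j-1})$. There are at most $m$ splits of level $j$. Each raises the counter from some value $y$ to $cy\le y^2\le A_j(y)$. The other splits form at most $m+1$ stretches of level at most $j-1$, and each stretch raises $y$ to at most $A_j^{(2)}(y)$. In total, $A_j$ is applied at most $3m+2$ times, as claimed. Since $4x+2\le2^x\le A_{j+1}(x)$, the second bound of the lemma then implies $(\ast_j)$. ∎

**Theorem 3 (General Upper Bound).** *Let $Y=A_k(9c^2\beta)$. For networks of width at most $k\ge3$ and precision $q$, the budget problem can be solved in time $O(YL)$. Moreover, $\mathrm{gap}_{k,q}(T)\ge2^{-Y}$.*

*Proof.* After the first split, if there is one, all items have level $k-1$ and the counter is $x_1=c(c+\beta)\le2c^2\beta$. By Lemma 5, the counter never exceeds $X=A_k(4x_1+2)$. Since every split increases the counter, the procedure stops after at most $X$ iterations.

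Step 1 enumerates at most $q^{kX}\le2^{X^2}$ assignments. Steps 2 and 3 scan each pattern a constant number of times. The total time is therefore $2^{O(X^2)}L=O\big(A_2^{(2)}(X)\,L\big)$. By (2),
$$X^2\le A_2^{(2)}(X)\le A_{k-1}^{(2)}(X)=A_k(4x_1+4)\le Y.$$
Correctness and the bound on the gap follow from Lemma 4. ∎

For fair coins and a budget of two rounds, one level of the hierarchy can be saved.

**Theorem 4 (Two Rounds).** *There is an absolute constant $\kappa$ such that the following holds for all $k\ge4$, with $Y=A_{k-1}(\kappa k)$. For networks of width at most $k$ and precision $2$, the budget problem with $T=2$ can be solved in time $O(YL)$. Moreover, $\mathrm{gap}_{k,2}(2)\ge2^{-Y}$.*

*Proof.* A preprocessing step either decides the instance, or leaves only $O(k)$ items of level $k-2$ and none of higher level. Lemma 5 then applies with $j=k-2$. See Appendix A.2. ∎

## 6 The Threshold

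We now combine the bounds of the last two sections.

**Theorem 5 (Inverse-Ackermann Threshold).** *Fix a rational budget $T\ge2$ and an even precision $q$. On networks with $n$ nodes, the budget problem is*

1. *in P for width at most $\alpha(n)-3$,*
2. *in P for width at most $\alpha(n)-2$, if $T=q=2$, and*
3. *PP-complete for width at most $\alpha(n)$.*

*Proof.* Let $k$ be the width. Bounded values of $k$ are covered by Theorem 3, so we may assume in Claims 1 and 2 that $k$ exceeds a suitable constant.

For Claim 1, we have $9c^2\beta=2^{O(k)}\le A_{k+1}(3)$. By (3), the factor $Y$ of Theorem 3 is at most $A_k(A_{k+1}(3))=A_{k+2}(3)$. This is less than $n$, since $k+2<\alpha(n)$.

For Claim 2, we have $\kappa k\le A_k(3)$. The factor $Y$ of Theorem 4 is thus at most $A_{k-1}(A_k(3))=A_{k+1}(3)<n$.

For Claim 3, hardness is Theorem 2, since OR networks have every even precision. Membership holds because the number of seed assignments that satisfy the evidence is a #P function. ∎

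**Corollary 1 (Majority-SAT).** *Deciding whether at least half of all assignments satisfy a CNF on $v$ variables is in P if all clauses have length at most $\alpha(v)-2$. It is PP-complete if length $\alpha(v)$ is allowed, even for monotone formulas.*

*Proof.* The network of a formula has at least $v$ nodes, so the first claim follows from Theorem 5. For the second, the instances in the proof of Theorem 2 have at least $N$ variables and clauses of length at most $\alpha(N)$. ∎

**Corollary 2 (Dependence on the Parameters).** *Assume $\mathsf P\ne\mathsf{PP}$.*

1. *Majority-$k$SAT cannot be solved in time $f(k)\,L^{O(1)}$ for any primitive recursive $f$, even on monotone formulas.*
2. *For fixed $k\ge3$, the budget problem for OR networks of width at most $k$ and integer budgets cannot be solved in time $A_k(o(\log T))\,L^{O(1)}$.*

*Proof.* For 1, we may assume that $f$ is nondecreasing. For large $n$, we have $f(\alpha(n))\le A_{\alpha(n)-1}(3)<n$. The algorithm would therefore solve the instances of Theorem 2, Part 1, in polynomial time. For 2, the factor $A_k(o(m))$ is at most $A_k(m-1)<n$ on the instances of Theorem 2, Part 2, once $m$ is large. ∎

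For example, at width three the optimal dependence on an integer budget $T$ is a tower of height $\Theta(\log T)$, unless $\mathsf P=\mathsf{PP}$. The corresponding statement about gaps needs no assumption.

**Corollary 3 (Spectral Gaps).** *We have $\mathrm{gap}_{k,2}(2)=2^{-A_{k-1}(\Theta(k))}$ for $k\ge4$. For every fixed $k\ge3$, we have $\mathrm{gap}_{k,2}(2^m)=2^{-A_k(\Theta(m))}$. Both statements remain true if the gaps are taken over $k$-CNFs, or over monotone $k$-CNFs.*

*Proof.* Combine Theorem 1, whose examples are monotone formulas, with Theorems 3 and 4. ∎

Finally, the threshold can be expressed in terms of *depth*, the number of edges on a longest directed path.

**Corollary 4 (Two Parents per Node).** *For $T=2$ and networks of precision $2$ with at most two parents per node, the budget problem is in P for depth at most $\log\alpha(n)-2$. It is PP-complete for depth at most $\lceil\log\alpha(n)\rceil$.*

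*Proof.* Depth $d$ implies width at most $2^{d+1}-1$. In the first case, this is at most $\alpha(n)/2-1\le\alpha(n)-2$. For hardness, replace each disjunction in Theorem 2 by a balanced tree of binary OR nodes. ∎

## 7 Conclusion

For networks of precision two, we located the width at which it becomes PP-complete to decide whether rejection sampling needs at most two rounds in expectation. Only the width $\alpha(n)-1$ is left unclassified. We also showed that the enormous constants of the linear-time algorithms for fixed width are unavoidable unless $\mathsf P=\mathsf{PP}$. Our own algorithm is accordingly a tool for classification and is not meant for practical use.

Two questions remain. First, the ladders are read-once formulas, so they can also be drawn as polytrees. The disjoint union of a polytree and a network of constant width is thus already hard, although each part is tractable. Which classes of graphs admit a polynomial-time budget test at fixed budget and precision? Second, the language of [2] allows a sequence of rejection loops in which later loops read the results of earlier ones. We do not know whether a notion of bounded width makes the budget problem tractable for such programs.

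## A Appendix

### A.1 Proof of Lemma 2

We combine a conflict graph in the style of Karp [8] with the vertex blow-up used in [3].

*A circuit.* By the definition of PP [7] and the usual simulation of machines by circuits, we can compute from $w$ a circuit with $r$ inputs and $K$ satisfying assignments, where $w\in\mathcal L$ if and only if $K>2^{r-1}$. Put $M=2^{r+1}$. Using a selector input, a dummy input and a comparison with a binary constant, we build a circuit with exactly
$$K'=2K+(dM-2^r-1)$$
satisfying assignments. Then $K'\ge dM+1$ if $w\in\mathcal L$, and $K'\le dM-1$ otherwise. We may assume that all gates have fan-in at most two. Let $m$ be the total number of inputs and gates.

*A graph.* For each input, create two vertices, one per value. For each gate, create one vertex per assignment to its incoming and outgoing wires that is consistent with the gate. For the output gate, keep only the assignments with output $1$. Join two vertices if they disagree on some wire.

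The resulting graph $H$ has $v\le4m$ vertices and is covered by $m$ cliques. Its independent sets thus have size at most $m$. Those of size exactly $m$ correspond bijectively to the satisfying assignments, so there are $K'$ of them.

*The blow-up.* Put $t=5m+1$. Replace every vertex of $H$ by $t$ pairwise non-adjacent copies, and every edge by a complete bipartite graph. The number of independent sets of the new graph is
$$Z=\sum_{I\text{ independent in }H}(2^t-1)^{|I|}.$$
The sum has at most $2^{4m}$ terms. After division by $2^{tm}$, a term with $|I|=m$ lies in $[1-m2^{-t},1]$, and every other term is at most $2^{-t}$. Hence $K''=2^{-tm}Z$ satisfies
$$|K''-K'|\le 2^{4m}\,m\,2^{-t}\le\tfrac12 .$$

*The formula.* Let $\varphi$ have one variable per vertex of the new graph and a clause $y\vee y'$ for each edge $\{y,y'\}$. An assignment satisfies $\varphi$ if and only if its false variables form an independent set. Thus $\Pr(\varphi)=2^{-tv}Z$.

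With $e=t(v-m)-r-1$, we obtain $\rho=K''/(dM)$. If $w\notin\mathcal L$, then $\rho<1$. If $w\in\mathcal L$, then $\rho\ge1+1/(2dM)\ge1+2^{-h}$ for $h=r+2+d$. ∎

### A.2 Proof of Theorem 4

Let $q=T=2$ and $k\ge4$. We call a pattern of size one a *literal*. A literal $\lambda$ is *unlikely* if
$$\Pr\big[\text{the assignment extends }\lambda\text{ and avoids }\mathcal F\big]\le2^{-k-2}.$$

*An unlikely literal decides the instance.* If every pattern of $\mathcal F$ contains $\lambda$, then $P(\mathcal F)\ge\frac12$, and we answer yes. Otherwise, some pattern is consistent with the opposite literal. Conditioned on that literal, this pattern occurs with probability at least $2^{-k}$. Hence
$$P(\mathcal F)\le\tfrac12(1-2^{-k})+2^{-k-2}=\tfrac12-2^{-k-2},$$
and we answer no.

*Preprocessing.* Put $s_0=(2k+5)2^k$ and $\varepsilon=2^{-2k-5}$. Starting from $(\emptyset,\mathcal F)$, split items of level at least $k-2$ that are not $s_0$-light, until no such item remains. There are at most three generations of splits, so the list has at most $(2ks_0)^3=2^{O(k)}$ items.

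By (7), every remaining item $(C,\mathcal G)$ of level at least $k-2$ has $P(\mathcal G)\le\varepsilon$. Now merge items with equal cores by uniting their families. This preserves the bound on $P(\mathcal G)$. We check the following cases in order.

1. *There is an item of level $k$.* Then $P(\mathcal F)\le\varepsilon$, and we answer no.

2. *There is an item of level $k-1$.* Its core is a literal $\lambda$. An assignment that extends $\lambda$ and avoids $\mathcal F$ also avoids $\mathcal G$. So $\lambda$ is unlikely, and the instance is decided.

3. *A greedy search finds three items of level $k-2$ whose cores use pairwise disjoint seeds.* Lemma 3 gives $P(\mathcal F)\le(3/4)^3+3\varepsilon\le\frac12-2^{-k-2}$, and we answer no.

4. *There are more than $16(k+2)$ items of level $k-2$.* Since the search in Case 3 failed, at most four seeds meet all their cores. One of the at most eight literals on these seeds, say $\lambda$, lies in more than $2(k+2)$ cores. The cores are distinct and have size two, so $k+2$ of those containing $\lambda$ have pairwise different second seeds. An assignment that extends $\lambda$ and avoids $\mathcal F$ either extends none of these $k+2$ cores or avoids one of their families. The probability of this is at most
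$$\tfrac12\cdot2^{-(k+2)}+(k+2)\varepsilon\le2^{-k-2}.$$
So $\lambda$ is unlikely, and the instance is decided.

The preprocessing takes time $2^{O(k)}L$. Whenever it answers no, we have $P(\mathcal F)\le\frac12-2^{-k-2}$.

*The remaining instances.* If no case applies, all items have level at most $k-2$, and at most $m=16(k+2)$ have level $k-2$. Choose an absolute integer constant $\kappa_0$ such that $x=2^{\kappa_0k}$ is at least $c+1$ and at least the number of items. Run the procedure of Section 5.2 from this list and this counter.

Since $x\le A_{k-1}(\kappa_0k)$, Lemma 5 with $j=k-2$ and (2) bound the counter by
$$A_{k-2}^{(3m+2)}(x)\le A_{k-1}(\kappa_0k+3m+2)=:X.$$
As in the proof of Theorem 3, the time is $O\big(A_2^{(2)}(X)\,L\big)$, and a negative answer implies $P(\mathcal F)\le\frac12-2^{-X^2}$. Finally,
$$X^2\le A_2^{(2)}(X)\le A_{k-2}^{(2)}(X)=A_{k-1}(\kappa_0k+3m+4)\le A_{k-1}(\kappa k)$$
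for a suitable absolute constant $\kappa$. ∎
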